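# What a Reported Pooled AUC Identifies About Within-Stratum Significance

Claude

*Autonomous unpublished manuscript*

## Abstract

A pooled AUC can be high even though the score knows nothing beyond each example's stratum. Permuting labels within strata tests this possibility, but the test needs the scores. We ask how large its p-value can be when only the pooled AUC and the per-stratum outcome counts are released. Up to $\nu_{\max}$, the best AUC available from the strata alone, the worst case is at least one half. Above $\nu_{\max}$ it is governed by an entropy $J$, which we compute by pooling adjacent violators.

For every design with a stratum holding both outcomes, the worst-case p-value lies between $\exp(-(\sqrt J+3\sqrt K)^2)$ and $\exp(-(1-\eta)J)$. Here $K$ is logarithmic in the largest stratum size, $\eta\le 1/2$, and $\eta\to0$ as all strata grow. If all strata grow and the margin over $\nu_{\max}$ is much larger than $n/(n_+n_-)$, the worst case is $\Phi(-\sqrt{2J})+o(1)$. If the outcomes are balanced and the strata's log-odds have bounded density up to clumps of $O(\sqrt n)$ items, a margin of order $1/n$ already certifies significance. On PRM800K, a reported 0.919 forces $p\le10^{-19}$, although it is compatible with a within-problem AUC of 0.042.

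## 1 Introduction

Anonymous (2027) study a reader who holds a pooled AUC and the outcome counts of each stratum, but no scores. They bound the AUC's mean $\nu$ under within-stratum permutation, and they show that a high figure can coexist with poor within-stratum ranking. They also point out that their bounds do not establish significance, which depends on the spread of the permutation distribution. That spread is hidden along with the scores.

The reader can nevertheless run the test. Take 99 problems with 100 answers each, where problem $b$ has $b$ correct answers. A score that knows only each problem's difficulty has pooled AUC 0.82997. Every attainable figure up to that value is matched by a score with permutation p-value at least $1/2$. Every figure from 0.8316 upward forces $p\le0.05$, whatever the scores were. The margin is below 0.002, while an ordinary Mann–Whitney test on the same 9,900 answers needs about 0.0095 over its null value.

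This paper answers the general question: **how weak can the evidence of within-stratum association be, given the reported figure?** A score that wants a high AUC with weak evidence faces a trade-off. Sorting the strata into blocks maximises the permutation mean but leaves little variance. Interleaving them adds variance at the expense of the mean. We resolve this trade-off over all rankings at once.

**Contributions.** (i) We reduce the largest compatible p-value to an unconstrained extremal problem, and show that no other valid test has a better guarantee (Proposition 1). (ii) We bound it on both sides by an explicit entropy, with no restriction on the number of strata (Proposition 2, Theorem 1). (iii) For growing strata, we find its limit at conventional significance levels outside a narrow window above $\nu_{\max}$ (Theorem 2). (iv) When the strata's log-odds are spread out, we show that the exponent is linear in the margin and find its constant (Theorem 3).

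## 2 Related work

**Identification and conditional permutation.** The setting, the threshold $\nu_{\max}$ and the block ranking that attains it come from Anonymous (2027). Chaibub Neto et al. (2019) use within-confounder permutations of the AUC with the data in hand. Worst-case p-values are also central to sensitivity analysis (Gastwirth et al., 2000), where the scores are known and the assignment probabilities are not. Here the roles are reversed.

**Tails and entropy of the AUC.** Concentration inequalities (Hoeffding, 1963; Agarwal et al., 2005) give exponents of order $n\varepsilon^2$ for an AUC deviation $\varepsilon$ with balanced outcomes. The regret bound of Agarwal (2014) similarly charges a quadratic log-loss price for an AUC gain. Better powers under low-noise conditions appear there and in Clémençon et al. (2008). These results do not identify the worst-case p-value of a design.

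For a single stratum, large deviations of rank statistics are classical (Woodworth, 1970), and the maximum-entropy label profile at a given AUC is logistic in rank (Kim et al., 2021). The new difficulty with several strata is the unknown interleaving. We are not aware of earlier matching bounds for that problem.

**Tools.** We use pooling of adjacent violators (Ayer et al., 1955) under a majorisation constraint (see Kleiner et al., 2021). Our sliding-window construction is the shadow construction of Beiglböck & Juillet (2016). Lemma 1 belongs with the entropy inequalities of Bristiel & Caputo (2021). Its first two cases are forms of known entropic-independence bounds (Anari et al., 2021; 2022), and its third uses the random-order method of Radhakrishnan (1997). We prove all three. The conditioning step in Theorem 1 is due to Csiszár (1984).

## 3 Problem setup: known counts, unknown ranking, one test

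Stratum $b$ has $n_b$ items, of which $n_{+,b}=p_bn_b$ are positive. It is *mixed* if $0<p_b<1$, and we assume that at least one stratum is. The totals are $n$, $n_+$ and $n_-$. Rankings are strict unless ties are mentioned, and logarithms are natural.

| symbol | meaning |
|---|---|
| $\Omega$, $Y$ | the labellings with the given counts; a uniform draw from them |
| $D(R,y)$ | the number of pairs in which ranking $R$ puts a positive below a negative |
| $A(R,y)$ | the pooled AUC, $1-D/(n_+n_-)$ |
| $d_0$ | $\min_R\mathbb E\,D(R,Y)=n_+n_-(1-\nu_{\max})$ |
| $T(R,y)$ | the excess $d_0-D=n_+n_-(A-\nu_{\max})$ |
| $\Delta$ | the excess implied by the reported figure |

The minimum defining $d_0$ is attained by the *block ranking*, which places the strata contiguously in order of increasing $p_b$ (Anonymous, 2027, Proposition 1).

A score with ranking $R$ and observed excess $\Delta$ has one-sided permutation p-value $\Pr(T(R,Y)\ge\Delta)$. Our target is

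$$P_{\max}(\Delta)=\max_R\ \Pr\big(T(R,Y)\ge\Delta\big),\qquad \Delta\le d_0. \tag{1}$$

## 4 Identification results

**The reported figure as a constraint.** The maximum in (1) includes rankings that do not reproduce the report. This costs nothing.

**Proposition 1.**

(i) If the excess $\Delta$ is attainable for the observed labels, some ranking attains it with p-value exactly $P_{\max}(\Delta)$.

(ii) If $\Delta\le0$, then $P_{\max}(\Delta)\ge1/2$.

(iii) Let $P'(R,y)$ be any p-value that is valid under within-stratum permutation for each $R$. Then $P'(R,y')\ge P_{\max}(\Delta)$ for some $R$ and $y'\in\Omega$ with $T(R,y')\ge\Delta$.

*Proof.* (i) Join a maximiser of (1) to a ranking that reproduces the report by a path of adjacent transpositions. A step changes each $T(\cdot,y')$ by $0$ or $\pm1$. As long as no labelling has excess exactly $\Delta$, a step removes no labelling from $\{T\ge\Delta\}$. So the first ranking at which some $y'\in\Omega$ has excess $\Delta$ is still a maximiser. Permuting items within strata turns $y'$ into the observed labelling.

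(ii) Under the block ranking, reversing the labels within every block sends $T$ to $-T$.

(iii) Fix a maximiser $R$, and let $\alpha$ be the largest value of $P'$ on $\{T\ge\Delta\}$. Validity gives $P_{\max}(\Delta)\le\Pr(P'\le\alpha)\le\alpha$. □

The other end of the identified set is simple. Whenever the report permits a within-stratum AUC of 1, it permits the smallest possible p-value, $1/|\Omega|$.

Strata that are not mixed can be placed at the bottom or top of the ranking, where they add nothing to $D$. Deleting them therefore changes neither $d_0$, $\Delta$ nor $P_{\max}$. **From here on all strata are mixed**, and $0\le\Delta\le d_0$.

**An entropy programme.** Lay the strata along $[0,n]$ as intervals of length $n_b$, in order of increasing rate, and let $p(x)$ be the rate at position $x$. Let $\mathcal Q$ consist of the measurable $q:[0,n]\to[0,1]$ with

$$\int_0^xq\le\int_0^xp\quad\text{for all }x,\qquad \int_0^nq=n_+ .$$

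One may read $q(x)$ as the chance that the item at rank $x$ is positive. With $h$ the binary entropy, define

$$\operatorname{gain}(q)=\int x\,(q-p),\qquad \operatorname{cost}(q)=\int\big(h(p)-h(q)\big),$$

$$J(\Delta)=\inf\{\operatorname{cost}(q):q\in\mathcal Q,\ \operatorname{gain}(q)\ge\Delta\}. \tag{2}$$

Write $\bar q=1-q$. Whenever $\int q=n_+$,

$$\iint_{x<x'}q(x)\,\bar q(x')\,dx\,dx'=\int(n-x)q-\tfrac12n_+^2=d_0-\operatorname{gain}(q). \tag{3}$$

To see the last equality, let $q$ list a labelling by rank on unit cells. The left side is then $D$, and averaging the middle expression under the block ranking gives $\int(n-x)p-n_+^2/2=d_0$. In particular, $T$ is the gain of the labels listed by rank.

**Computation.** Fix $\theta>0$. A *pool* is a run of consecutive strata. On a pool that starts at $u$ and holds $a$ positives and $c$ negatives, set

$$\operatorname{logit}q(x)=\theta x+g,\qquad e^{\theta u+g}=\frac{1-e^{-\theta a}}{e^{\theta c}-1}. \tag{4}$$

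This intercept makes $q$ integrate to $a$ over the pool. Start with one pool per stratum, and merge two neighbours whenever the left one has the larger intercept. When no merge remains, call the profile $q_\theta$. Put $\Delta_\theta=\operatorname{gain}(q_\theta)$, $J_\theta=\operatorname{cost}(q_\theta)$ and $J_\infty=\sum_bn_bh(p_b)$.

**Proposition 2 (solution of the programme).**

(i) $J(\Delta_\theta)=J_\theta$, and $J(\Delta)\ge J_\theta+\theta(\Delta-\Delta_\theta)$ for every $\Delta$.

(ii) The pair $(\Delta_\theta,J_\theta)$ is continuous in $\theta$. It tends to $(0,0)$ as $\theta\to0$ and to $(d_0,J_\infty)$ as $\theta\to\infty$. Also $J(d_0)=J_\infty$.

(iii) Each pool can be partitioned into sets $E_b$, one for each of its strata, with $|E_b|=n_b$ and $\int_{E_b}q_\theta=n_{+,b}$.

(iv) $J(\Delta)\ge24\Delta^2/n^3$.

The proof is in Appendix A. Each $\theta$ takes a number of steps linear in the number of sorted strata, and a one-dimensional search gives $J(\Delta)$. By (i), stopping the search early still gives a valid lower bound.

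**Bounds for every design.** Let $p_b^*=\min(p_b,\bar p_b)$, and set

$$\eta_b=\min\Big\{\frac12,\ \frac1{\log(1/p_b^*)},\ \frac{1+\log n_b}{n_bp_b\bar p_b}\Big\},\qquad \eta=\max_b\eta_b,\qquad K=2+\log\max_bn_b .$$

Using the second term when $p_b^*\le n_b^{-1/2}$ and the third otherwise shows that $\eta_b=O(1/\log n_b)$, uniformly in $p_b$.

**Theorem 1 (worst-case p-value).** For every design and every $\Delta\in[0,d_0]$,

$$(1-\eta)\,J(\Delta)\ \le\ -\log P_{\max}(\Delta)\ \le\ \big(\sqrt{J(\Delta)}+3\sqrt K\big)^2 .$$

The first inequality also holds if tied scores are admitted in (1). In particular, $-\log P_{\max}\sim J$ whenever $\min_bn_b\to\infty$ and $J/K\to\infty$.

*Proof sketch.* Conditioning $Y$ on $T\ge\Delta$ costs relative entropy equal to minus the log p-value. The sorted marginals of the conditioned law are feasible in (2), which leads to the first inequality.

For the second, draw scores on the sets $E_b$ so that $q_\theta$ is the chance of a positive at each position. The log-likelihood ratio against label-independent scores equals $\theta T$ plus a constant and a remainder. The remainder has variance at most $\pi^2/6$, for every design and every $\theta$. A change of measure then produces the ranking. Appendix A gives both arguments. □

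The factor $1-\eta$ cannot be dropped. At $A=1$ we have $P_{\max}=1/|\Omega|$. If each stratum holds one positive and one negative, the first inequality is then an equality with $\eta=1/2$. If each holds one positive among $m$ items, then $-\log P_{\max}/J=1-(1+o(1))/\log m$, so the order of $\eta$ is also right.

**Conventional significance levels.** When $J$ is bounded, an estimate of the exponent is not precise enough. The same quantity gives the p-value itself.

**Theorem 2 (worst-case z-score).** Along any sequence of designs and reports with $\min_bn_b\to\infty$ and $\Delta/n\to\infty$,

$$P_{\max}(\Delta)-\Phi\big(-\sqrt{2J(\Delta)}\big)\longrightarrow0,$$

where $\Phi$ is the standard normal distribution function.

The number of strata and their rates may vary freely. With balanced outcomes, the second hypothesis says that $A-\nu_{\max}\gg1/n$.

**The size of the margin.** The quadratic bound of Proposition 2(iv) can have the wrong order. When the rates differ, strata can be interleaved cheaply only with near neighbours, and this adds little variance.

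**Theorem 3 (linear exponent).**

(i) Let $\rho,M>0$. Suppose that, for every $t\ge0$, the strata with log-odds in any closed interval of length $t$ hold at most $\rho nt+M$ items. For $0<\alpha<1$, put $L=\log(1/\alpha)/(1-\eta)$. Then $P_{\max}(\Delta)\le\alpha$ whenever

$$\Delta\ \ge\ 2\rho nL+M\sqrt{nL/6}. \tag{5}$$

(ii) Fix a probability density $f$ with $\rho=\operatorname{ess\,sup}f<\infty$. Consider designs with $\min_bn_b\to\infty$. Let $\delta$ be the Kolmogorov distance between the law with density $f$ and the distribution of $\operatorname{logit}p_b$, weighted by $n_b$. If $n\log n+n^2\delta^2\ll\Delta\ll n^2$, then

$$-\log P_{\max}(\Delta)\ \sim\ \frac{\Delta}{\rho n}=\frac{n_+n_-}{\rho n}\,(A-\nu_{\max}).$$

If $n_+n_-\asymp n^2$, $\rho=O(1)$ and $M=O(\sqrt n)$, condition (5) asks for an AUC margin of order $1/n$ at any fixed level. In part (ii), the shape of the difficulty distribution enters the constant only through the height of its peak.

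## 5 Numerical consequences

**A design with graded difficulty.** Take $m-1$ strata of size $m$, with $1,\dots,m-1$ positives. Then $n=m(m-1)$ and $\nu_{\max}=\frac12+\frac{m-2}{3(m-1)}$. Consecutive log-odds differ by at least $4/m$, so Theorem 3(i) applies with $\rho n=m^2/4$ and $M=m$.

For $m=100$ and $\alpha=0.05$ we have $L\le2\log20$. Condition (5) then holds from $\Delta=39{,}901$, out of $24{,}502{,}500$ pairs. This gives the threshold 0.8316 of Section 1.

As $m\to\infty$, the log-odds approach the logistic density, with $\rho=1/4$ and $\delta=O(1/m)$. Theorem 3(ii) gives

$$P_{\max}=e^{-(1+o(1))\,n\varepsilon}\qquad\text{for}\quad \frac{\log n}{n}\ll\varepsilon=A-\nu_{\max}\ll1 .$$

**PRM800K.** Anonymous (2027) report $n=815{,}632$, $n_+=433{,}067$ and $0.909\le\nu_{\max}\le0.910$. We have not evaluated $J$ on the per-problem counts. The coarse consequence $P_{\max}\le\exp(-12\Delta^2/n^3)$ of Theorem 1 and Proposition 2(iv) already decides all seven figures. It remains valid when $n$ includes the unmixed problems. We use the lower end of each rounding band.

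| printed AUC | their witness's within-problem AUC | largest compatible p-value |
|---|---|---|
| 0.941 | 0.175 | $\le10^{-245}$ |
| 0.932 | 0.118 | $\le10^{-121}$ |
| 0.922 | 0.057 | $\le10^{-34}$ |
| 0.921 | 0.052 | $\le10^{-29}$ |
| 0.919 | 0.042 | $\le10^{-19}$ |
| 0.897, 0.617 | 0 | $\ge1/2$ |

The first five witnesses misorder most within-problem pairs, yet each is overwhelmingly significant in the upper tail. The figure 0.897 certifies nothing, although the actual score behind it has within-problem AUC 0.844.

## 6 Discussion and reporting implications

**What a reader can report.** The count table and the pooled AUC yield a valid p-value: it is $\exp(-(1-\eta)J)$ above $\nu_{\max}$, and 1 otherwise. For a rounded figure, the reader evaluates it at the bottom of the rounding band.

Three limitations remain. (i) For strata of bounded size, Theorem 1 fixes the leading exponent only within a factor of at most two. (ii) Theorem 2 does not cover $\Delta=O(n)$, and we give no exact finite-sample formula for $P_{\max}$. (iii) The null hypothesis is exchangeability of labels within strata given the scores. Rejecting it shows dependence, and Section 5 shows that this need not mean good within-stratum ranking.

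## 7 Conclusion

A pooled AUC that says little about within-stratum ranking can still prove within-stratum association. The guarantee is vacuous up to $\nu_{\max}$. Beyond that point, one convex programme in the outcome counts bounds it on both sides, and gives its leading exponent when the strata are large and the evidence is strong.

## A Proofs

Write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli case. We use Pinsker's inequality $\mathrm{kl}(q\|u)\ge2(q-u)^2$ and the identity

$$h(u)-h(q)=\mathrm{kl}(q\|u)+(q-u)\operatorname{logit}u. \tag{6}$$

### Proposition 2, in full

Let $G_q(x)=\int_0^xq$. Throughout the algorithm $G_q\le G_p$, with equality at the ends of pools. This holds initially, because on each stratum $q$ increases and $p$ is constant. When two pools merge, the new intercept lies between the old ones. Thus $q$ falls on the left pool and rises on the right pool, with the same total, and $G_q$ increases nowhere.

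At termination, $\operatorname{logit}q_\theta=\theta x+g(x)$. Here $g$ is a non-decreasing step function that jumps only where $G_{q_\theta}=G_p$. The same description holds at $\theta=0$ with $q_0=p$. For $q\in\mathcal Q$, summation by parts gives

$$\int g\,(q-q_\theta)=\int(G_{q_\theta}-G_q)\,dg\ge0 .$$

With (6) and Pinsker's inequality, this yields

$$\operatorname{cost}(q)-\theta\operatorname{gain}(q)\ \ge\ J_\theta-\theta\Delta_\theta+2\|q-q_\theta\|_2^2\qquad(\theta\ge0). \tag{7}$$

Part (i) follows. At $\theta=0$, (7) reads $\operatorname{cost}(q)\ge2\|q-p\|_2^2$. Since

$$\operatorname{gain}(q)=\int(x-n/2)(q-p)\le\sqrt{n^3/12}\,\|q-p\|_2,$$

part (iv) follows too.

For (ii), add (7) at $(\theta,q_{\theta'})$ to (7) at $(\theta',q_\theta)$:

$$4\|q_\theta-q_{\theta'}\|_2^2\le(\theta-\theta')(\Delta_\theta-\Delta_{\theta'})\le|\theta-\theta'|\,d_0 .$$

This gives continuity, including at zero. The profile $q_\infty=\mathbf 1_{[n_-,n]}\in\mathcal Q$ has gain $d_0$ and cost $J_\infty$. Every $q\in\mathcal Q$ satisfies

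$$d_0-\operatorname{gain}(q)=\int|x-n_-|\,|q-q_\infty| .$$

Hence $J(d_0)=J_\infty$. Using $q_\infty$ in (7) gives $\theta(d_0-\Delta_\theta)\le J_\infty$, so $q_\theta\to q_\infty$ in measure as $\theta\to\infty$. This proves (ii).

For (iii), work within one pool and take its lowest-rate stratum $b$. Slide a window of length $n_b$ across the pool. The average of $q_\theta$ on the leftmost window is at most $p_b$, since $G_{q_\theta}\le G_p$. On the rightmost window it is at least the pool's average, and hence at least $p_b$. Choose for $E_b$ a window with average exactly $p_b$.

Remove that window from $q_\theta$, remove stratum $b$ from $p$, and close the gaps. The profile remains non-decreasing, and the cumulative inequality survives. To the left of the window, the profile is at most $p_b$ and so at most every remaining rate. To its right, both cumulative integrals have lost $n_{+,b}$. Induction completes the partition. □

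We record three consequences. The function $J$ is non-decreasing and convex with $J(0)=0$, and (i) gives $J_\theta\le\theta\Delta_\theta$. Therefore

$$J(\Delta)\le\theta\Delta\qquad(0\le\Delta\le\Delta_\theta). \tag{8}$$

Next, for arbitrary constants $x_b$,

$$J_\theta=\sum_b\int_{E_b}\mathrm{kl}(q_\theta\|p_b),\qquad \Delta_\theta\le\sum_b\int_{E_b}(x-x_b)(q_\theta-p_b). \tag{9}$$

The equality follows from (6). The inequality holds because $p$ is the increasing rearrangement of $\sum_bp_b\mathbf 1_{E_b}$ and $\int_{E_b}(q_\theta-p_b)=0$. Finally, $q_\theta$ takes the value $p_b$ somewhere on the pool containing $E_b$.

### Theorem 1, first inequality

**Lemma 1.** Let $U$ be uniform on the binary vectors of length $m$ with $k$ ones, where $0<k<m$, and put $p=k/m$. Let $\mu$ be any law on these vectors, with marginals $q_i$. Then

$$\mathrm{KL}(\mu\|U)\ge(1-\eta')\sum_i\mathrm{kl}(q_i\|p),$$

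where $\eta'$ is the value of $\eta_b$ for a stratum of size $m$ and rate $p$.

*Proof.* We treat the three terms of the minimum in turn. Let $X\sim\mu$.

*First term.* Put $F(x)=\prod_i(q_i/p)^{x_i}$. The numbers $q_i/p$ have average one, so Maclaurin's inequality gives $\mathbb E_UF\le1$. Hence

$$\mathrm{KL}(\mu\|U)\ge\mathbb E_\mu\log F=\sum_i\phi_1(q_i),\qquad \phi_1(q)=q\log(q/p)-q+p .$$

Complementing the vectors gives the same bound with $\phi_0(q)=\bar q\log(\bar q/\bar p)-\bar q+\bar p$. Since $\phi_0+\phi_1=\mathrm{kl}(\cdot\|p)$, averaging proves the case $1/2$.

*Second term.* By symmetry take $p\le1/2$. Put $\epsilon=1/\log(1/p)\ge p$; we may assume $\epsilon<1$. The function $\epsilon\,\mathrm{kl}(q\|p)-\phi_0(q)$ vanishes with its derivative at $p$, and has second derivative $(\epsilon-q)/(q\bar q)$. It is therefore non-negative on $[0,\epsilon]$. It is concave on $[\epsilon,1]$ and equals $p$ at $q=1$, so it is non-negative there too. Thus $\phi_1\ge(1-\epsilon)\,\mathrm{kl}$.

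*Third term.* Reveal the coordinates in an independent uniform order. Just before coordinate $i$ is revealed, let $s$ count the hidden coordinates, including $i$, and let $r$ count the ones among them. Put $Z_i=(r,s)$. Under $U$, the chance that $X_i=1$ given the past is $r/s$. The chain rule and convexity give

$$\mathrm{KL}(\mu\|U)\ge\sum_i\mathbb E\,\mathrm{kl}\big(\Pr\nolimits_\mu(X_i=1\mid Z_i)\,\big\|\,r/s\big). \tag{10}$$

The law of $Z_i$ given $X$ depends only on $X_i$. Call it $W_1$ or $W_0$, and put $W_q=qW_1+\bar qW_0$. Applying the chain rule to $(X_i,Z_i)$ in both orders shows that the $i$th term of (10) equals

$$\mathrm{kl}(q_i\|p)-\mathrm{KL}(W_{q_i}\|W_p).$$

The densities of $W_1$ and $W_0$ with respect to $W_p$ are $L_1=(r/s)/p$ and $L_0=(1-r/s)/\bar p$. They satisfy $qL_1+\bar qL_0\ge q\bar q(L_0+L_1)\ge q\bar q$. Hence

$$\frac{d^2}{dq^2}\mathrm{KL}(W_q\|W_p)=\mathbb E_{W_p}\frac{(L_1-L_0)^2}{qL_1+\bar qL_0}\le\frac1{q\bar q}\cdot\frac{\mathbb E_{W_p}(r/s-p)^2}{(p\bar p)^2}.$$

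Under $W_p$, the size $s$ is uniform on $\{1,\dots,m\}$. Given $s$, the fraction $r/s$ has mean $p$ and variance at most $p\bar p/s$. The last factor is therefore at most $(1+\log m)/(mp\bar p)$. Integrating twice from $q=p$ bounds $\mathrm{KL}(W_q\|W_p)$ by this multiple of $\mathrm{kl}(q\|p)$. □

**Lemma 2.** Fix any score, with ties allowed, and let $U$ be uniform on $\Omega$. Every law $\mu$ on $\Omega$ with $\mathbb E_\mu T\ge\Delta$ satisfies $\mathrm{KL}(\mu\|U)\ge(1-\eta)J(\Delta)$.

*Proof.* Let $q_i$ be the marginals of $\mu$, and let $q$ list them in increasing order on unit cells. Averaging the $q_i$ within strata gives the rates $p_{b(i)}$. So the $j$ smallest marginals sum to at most the $j$ smallest rates, for every $j$, and $q\in\mathcal Q$.

By (3) and rearrangement, $\operatorname{gain}(q)\ge\mathbb E_\mu T\ge\Delta$. This also covers a tied score, whose $T$ is the average over its strict refinements.

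Since $U$ is a product over strata, $\mathrm{KL}(\mu\|U)$ is at least the sum of the stratum relative entropies. Lemma 1 and (6) give

$$\mathrm{KL}(\mu\|U)\ge(1-\eta)\sum_i\mathrm{kl}(q_i\|p_{b(i)})=(1-\eta)\operatorname{cost}(q)\ge(1-\eta)J(\Delta).\qquad\square$$

Now take $\mu$ to be $U$ conditioned on $T\ge\Delta$, when this event is non-empty. Then $\mathrm{KL}(\mu\|U)=-\log\Pr(T\ge\Delta)$, which proves the first inequality.

### Theorem 1, second inequality

Fix $\theta>0$ and write $q=q_\theta$. We define two laws for labels and scores. Under both, $Y$ is uniform on $\Omega$ and the scores are independent given $Y$.

- Under $\mathbb P_0$, the score $s_i$ is uniform on $E_{b(i)}$.
- Under $\mathbb P_\theta$, its density on $E_b$, for $b=b(i)$, is $q/(n_bp_b)$ if $Y_i=1$ and $\bar q/(n_b\bar p_b)$ otherwise.

Ties have probability zero. Under $\mathbb P_0$ the scores are independent of the labels, so

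$$P_{\max}(\Delta)\ge\mathbb P_0(T\ge\Delta)=\mathbb E_\theta\big[e^{-\iota};\,T\ge\Delta\big]. \tag{11}$$

Here $\iota=\sum_i\iota_i$ is the log-likelihood ratio. Its terms are $\iota_i=\log(q(s_i)/p_b)$ for positives and $\iota_i=\log(\bar q(s_i)/\bar p_b)$ for negatives.

**Lemma 3.** Under $\mathbb P_\theta$, conditionally on any value of $Y$, we have $\mathbb E\iota=J_\theta$ and $\operatorname{Var}\iota\le KJ_\theta$. Moreover,

$$\theta(T-\Delta_\theta)=\iota-J_\theta+\xi,$$

where $\xi$ is centred and uncorrelated with $\iota$, and $\mathbb E\xi^2\le\min(\pi^2/6,\ \theta^2n^2)$.

*Proof.* The mean of $\iota$ is given by (9). For real $z$,

$$z^2\le(2+\max(z,0))(z-1+e^{-z}).$$

For $z\le0$ this follows from Taylor's theorem. For $z\ge0$ it is equivalent to $z-2+(2+z)e^{-z}\ge0$, whose left side starts at zero and increases. Since $\iota_i\le\log n_{b(i)}$ and $\mathbb Ee^{-\iota_i}=1$, we obtain $\mathbb E\iota_i^2\le K\,\mathbb E\iota_i$. Summing gives the variance bound.

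The score densities of all positives sum to $q$, and those of all negatives sum to $\bar q$. By (3), $\mathbb ET=\Delta_\theta$.

Now take the Hoeffding decomposition of $D=\sum_{i,j}\mathbf 1\{s_i<s_j\}$, where $i$ runs over positives and $j$ over negatives. Up to constants,

$$\mathbb E[D\mid s_i]=\int_{s_i}^n\bar q,\qquad \mathbb E[D\mid s_j]=\int_0^{s_j}q .$$

Each score stays in one pool, where $(\log q)'=\theta\bar q$ and $(\log\bar q)'=-\theta q$. So these two expressions equal $-\iota_i/\theta$ and $-\iota_j/\theta$, up to constants. The linear part of $\theta(T-\Delta_\theta)$ is therefore exactly $\iota-J_\theta$.

The remainder $\xi$ is $\theta$ times a sum of orthogonal second-order terms, one for each pair $(i,j)$. Such a term vanishes when the items lie in different pools. Otherwise its variance is at most $\Pr(s_i<s_j)$. Thus

$$\mathbb E\xi^2\le\theta^2\sum_{\text{pools}}\ \iint_{x<x'\text{ in the pool}}q(x)\,\bar q(x')\,dx\,dx'\le\theta^2n^2 .$$

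In the middle expression, substitute $u=q(x)$ and $v=q(x')$, using $du=\theta u\bar u\,dx$. Because $q$ is strictly increasing, different pools have non-overlapping ranges. Hence

$$\mathbb E\xi^2\le\iint_{0<u<v<1}\frac{du\,dv}{(1-u)\,v}=\int_0^1\frac{-\log u}{1-u}\,du=\frac{\pi^2}6 .\qquad\square$$

Write $J=J(\Delta)$. If $(\sqrt J+2\sqrt K)^2\ge J_\infty$, the second inequality follows from $P_{\max}\ge1/|\Omega|\ge e^{-J_\infty}$.

Otherwise, Proposition 2(ii) supplies $\theta$ with $\sqrt{J_\theta}=\sqrt J+2\sqrt K$. By Proposition 2(i),

$$\theta(\Delta_\theta-\Delta)\ge J_\theta-J\ge2\sqrt{KJ_\theta}.$$

Since $KJ_\theta\ge4K^2>28$, Chebyshev's inequality and Lemma 3 give

$$\mathbb P_\theta(T<\Delta)\le\frac{KJ_\theta+\pi^2/6}{4KJ_\theta}<0.27,\qquad \mathbb P_\theta\big(\iota>J_\theta+2\sqrt{KJ_\theta}\big)\le\frac14 .$$

With probability above $1/e$, neither event occurs. By (11),

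$$-\log P_{\max}\le J_\theta+2\sqrt{KJ_\theta}+1\le\big(\sqrt{J_\theta}+\sqrt K\big)^2=\big(\sqrt J+3\sqrt K\big)^2.\qquad\square$$

### Theorem 2, in full

Passing to subsequences, assume $J(\Delta)\to j\in[0,\infty]$. Theorem 1 handles $j=\infty$, so let $j<\infty$.

*Upper bound.* Take maximising rankings. Let $\sigma$ be the permutation standard deviation of $T$, and put

$$Z=(T-\mathbb ET)/\sigma,\qquad z=(\Delta-\mathbb ET)/\sigma .$$

Since $\mathbb ET\le0$, we have $z\ge\Delta/\sigma$. Along a subsequence with $z\to\infty$, Chebyshev's inequality gives $P_{\max}\to0$. So assume $z\to z_0<\infty$, which forces $\sigma/n\to\infty$.

We use Theorem 1.4 of Michelen & Sahasrabudhe (2019). Suppose that a variable with values in $\{0,\dots,N\}$ and standard deviation $\sigma$ has a probability generating function with no zero in the sector $|\arg\zeta|<\gamma$. Then its standardisation is within $O(1/(\gamma\sigma))$ of the standard normal in Kolmogorov distance.

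Up to a constant shift, $T$ is the rank sum of the positives. Its generating function is a constant times a product, over strata, of elementary symmetric polynomials in the numbers $\zeta^{R_i}$. If $\zeta\neq0$ and $|\arg\zeta|<\pi/n$, these numbers lie in an open half-plane whose boundary passes through zero. By the Grace–Walsh–Szegő theorem, an elementary symmetric polynomial of degree $k$ in such numbers is a positive multiple of $w^k$ for some $w$ in that half-plane. It is therefore non-zero.

Applying the quoted theorem to the rank sum minus its minimum, with $\gamma=\pi/n$, gives $Z\Rightarrow N(0,1)$. Hence $P_{\max}\to\Phi(-z_0)$.

Fix $t>z_0$, and let $\mu$ have density proportional to $e^{tZ}\mathbf 1\{|Z|\le C\}$ with respect to $U$. Letting first $n\to\infty$ and then $C\to\infty$ gives $\mathbb E_\mu Z\to t$ and $\mathrm{KL}(\mu\|U)\to t^2/2$. For large $C$ we thus have $\mathbb E_\mu T\ge\Delta$ eventually. Lemma 2 and $\eta\to0$ give $j\le t^2/2$. Therefore $z_0\ge\sqrt{2j}$.

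*Lower bound.* Suppose first that $j>0$. Since $J_\infty\ge\log\min_bn_b\to\infty$, eventually $\Delta=\Delta_\theta$ for some $\theta>0$. We claim that $\theta n\to0$.

For $q,u\in(0,1)$, put $w=|\operatorname{logit}q-\operatorname{logit}u|$. The Hellinger bound and subadditivity of $\tanh$ give

$$\mathrm{kl}(q\|u)\ge(\sqrt q-\sqrt u)^2+(\sqrt{\bar q}-\sqrt{\bar u})^2\ge|q-u|\tanh\frac w4\ge\frac{|q-u|\,w}{4+w}.$$

In (9), choose $x_b$ in the pool with $q_\theta(x_b)=p_b$. With $q=q_\theta(x)$ and $u=p_b$, we then have $w=\theta|x-x_b|\le\theta n$ on $E_b$. It follows that $\theta\Delta_\theta\le(4+\theta n)J_\theta$. As $J_\theta$ is bounded and $\Delta/n\to\infty$, the claim follows.

On a pool, $\log q_\theta$ and $\log\bar q_\theta$ are $\theta$-Lipschitz, so $|\iota_i|\le\theta n\to0$. Condition on $Y$ under $\mathbb P_\theta$. Expanding $\mathbb Ee^{-\iota_i}=1$ gives $\operatorname{Var}\iota_i=(2+o(1))\mathbb E\iota_i$, uniformly in $i$. Lindeberg's theorem gives $\iota\Rightarrow G\sim N(j,2j)$, and Lemma 3 gives $\xi\to0$ in probability. By (11) and Fatou's lemma,

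$$\liminf P_{\max}\ge\liminf\mathbb E_\theta\big[e^{-\iota};\,\iota+\xi\ge J_\theta\big]\ge\mathbb E\big[e^{-G};\,G>j\big]=\Phi(-\sqrt{2j}).$$

If $j=0$, apply this to the larger excess at which $J$ equals a fixed $j'>0$. Then use monotonicity of $P_{\max}$ and let $j'\to0$. □

### Theorem 3, in full

(i) Let $0<\theta<1/(\rho n)$. On a pool of length $\ell$, the function $\operatorname{logit}q_\theta$ covers an interval of length $\theta\ell$. This interval contains the log-odds of every stratum in the pool. The hypothesis gives $\ell\le\rho n\theta\ell+M$, so $\ell\le M/(1-\rho n\theta)$.

In (9), take $x_b$ to be the midpoint of the pool. Pinsker's inequality gives

$$\theta(x-x_b)(q_\theta-p_b)-\mathrm{kl}(q_\theta\|p_b)\le\theta^2(x-x_b)^2/8 .$$

Integrating gives $\theta\Delta_\theta-J_\theta\le\sum_{\text{pools}}\theta^2\ell^3/96$. By Proposition 2(i),

$$J(\Delta)\ge\theta\Delta-\frac{\theta^2nM^2}{96(1-\rho n\theta)^2}. \tag{12}$$

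Choose $\theta=\min\{1/(2\rho n),\ \sqrt{24L/n}/M\}$. The subtracted term is then at most $\theta^2nM^2/24$, and

$$\frac L\theta+\frac{\theta nM^2}{24}\le2\rho nL+M\sqrt{nL/6}.$$

So (5) implies $J(\Delta)\ge L$, and Theorem 1 gives $P_{\max}\le\alpha$.

(ii) The hypothesis of (i) holds with $M=2\delta n$. For fixed $\tau<1/\rho$, (12) at $\theta=\tau/n$ gives

$$J(\Delta)\ge\tau\Delta/n-O(n\delta^2)=(\tau-o(1))\,\Delta/n .$$

Now fix $\tau>1/\rho$ and put $\theta=\tau/n$. We claim that $\liminf\Delta_\theta/n^2>0$. Otherwise, along a subsequence, (7) at zero and (8) give

$$2\|q_\theta-p\|_2^2\le J_\theta\le\theta\Delta_\theta=o(n).$$

Let $X$ be uniform on $[0,n]$. Then $q_\theta(X)$ and $p(X)$ have the same limit law. The assumptions force $\delta\to0$, so $\operatorname{logit}q_\theta(X)$ converges to the law with density $f$.

But $\operatorname{logit}q_\theta$ increases at rate at least $\theta$, so $\operatorname{logit}q_\theta(X)$ falls in any interval of length $t$ with probability at most $t/\tau$. Hence $f\le1/\tau<\rho$ almost everywhere, contradicting the definition of $\rho$. This proves the claim.

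Since $\Delta=o(n^2)$, eventually $\Delta\le\Delta_\theta$, and (8) gives $J(\Delta)\le\tau\Delta/n$. Letting $\tau\to1/\rho$ from both sides yields $J(\Delta)\sim\Delta/(\rho n)$. This is much larger than $K\le2+\log n$, and $\eta\to0$, so Theorem 1 completes the proof. □
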